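# Sharp Risk Bounds from Basic Inequalities in Well-Specified Logistic and Poisson Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Paik, Zhou and Tibshirani (2025) use a basic inequality to bound the excess risk of early-stopped gradient descent in generalized linear models at the rate $bs/\sqrt n$. Here $b$ bounds the parameter norm and $s^2$ bounds the trace of the empirical covariance. We determine how far this rate can be improved when the model is well specified.

For logistic and Poisson regression on any fixed design with rows of norm at most $R$ in $\mathbb R^d$, suitably tuned ridge and gradient descent (projected, in the Poisson case) have expected excess risk $O((d+bR\sqrt d)/n)$. The bound has no exponential or logarithmic factor and needs no minimum sample size. For $d\ge2$ and $n\ge4$, we show that the minimax risk of $\mathbb R^d$-valued estimators at the worst such design has order
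$$\min\Big\{1,\ b^2s^2,\ \frac{bs}{\sqrt n},\ \frac{d+bR\sqrt d}{n}\Big\}.$$
This holds for logistic regression, and for Poisson regression with means at most one. The same formula holds for well-specified logistic regression with i.i.d. bounded covariates from a worst-case distribution. There, the last term is attained by ridge applied to a reweighted convex loss.

## 1 Introduction

This paper studies the limits of the risk bounds that *basic inequalities* give for generalized linear models (GLMs). Let $\ell$ be a convex, $L$-smooth training loss. Paik et al. (2025) observe that gradient descent from the origin, with step size $\eta\le1/L$, satisfies
$$\ell(\theta_T)-\ell(z)\le\frac1{2\eta T}\Big(\|z\|^2-\|\theta_T-z\|^2\Big)\quad\text{for all } z.$$
Their Theorems 3 and 4 bound the excess risk of ridge and of early stopping over the ball of radius $b$. At fixed confidence and noise level, both bounds have order
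$$b\sqrt{\frac{\operatorname{tr}\widehat\Sigma}{n}}=\frac bn\Big(\sum_{i=1}^n\|x_i\|^2\Big)^{1/2}.\tag{1}$$

They point out that least squares attains $d/n$ in the well-specified linear model, whatever the value of $b$, and that (1) may be loose for particular GLMs. We settle the question for their other two examples, logistic and Poisson regression, when the model is well specified. The sum over all $n$ rows in (1) can be replaced by a sum over the $d$ longest rows, at an additive cost of $d/n$. The remaining dependence on $b$ cannot be removed.

Throughout, $R$ bounds the row norms and $B:=bR$. Estimators take values in $\mathbb R^d$, with no restriction on their norm. Such estimators are called *proper*.

**Summary of Contributions.** All results assume a well-specified model, and the tuning may use $b$ and $R$.

- *Splitting the noise (Section 2).* We write the score $X^\top\epsilon$ as a part that the risk can absorb, plus a remainder whose size is governed by at most $d$ rows.
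- *Fixed design (Section 3).* For GLMs whose cumulant function satisfies $|A'''|\le A''$, we bound the risk at every deterministic stopping time in terms of leverage scores. Tuning gives $(16d+56B\sqrt d)/n$. For logistic and Poisson regression, confidence $1-e^{-\delta}$ costs a further term of order $(1+B)\delta/n$.
- *Random design (Section 4).* For logistic regression with any covariate distribution on the ball of radius $R$, a convex proper estimator has expected excess risk $O((d+B\sqrt d)/n)$.
- *Lower bounds (Section 5).* For $d\ge2$ and $n\ge4$, one family of designs gives the minimax formula in the abstract. It also shows that (1) is minimax optimal on some designs with $\widehat\Sigma=I$, when $d\le n/4$ and $\sqrt{d/n}\le b\le\sqrt{n/d}$.

**Related Work.** Fixed-design rates of order $d/n$ are classical when $A''$ is bounded below (Rigollet, 2012; Abramovich and Grinshtein, 2016). For logistic regression on a ball, the resulting constant has order $e^B$. Self-concordance removes this factor once $n$ is large enough for the loss to be nearly quadratic around the estimator (Bach, 2010; Marteau-Ferey et al., 2019; Ostrovskii and Bach, 2021). Sharper results are available for Gaussian or otherwise regular covariates (Chardon et al., 2024; Wu et al., 2025).

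For arbitrary designs and sample sizes, the global self-concordance arguments used for logistic bandits (Faury et al., 2020; Abeille et al., 2021; Lee et al., 2024) lead to the rate $(1+B)d/n$. To our knowledge, this is the best earlier $1/n$ bound for proper estimators in that generality. Chardon et al. (2026) obtain norm-free bounds on the logistic likelihood ratio for every design. That statistic compares training losses. Our lower bound shows that prediction risk has no such norm-free fast rate.

Hazan et al. (2014) prove a lower bound of order $\sqrt{B/n}$ for logistic regression over a ball when $n=O(e^B)$. Their examples are misspecified, as are those of Marsden et al. (2021). We borrow the geometry of the planar example of Hazan et al., which has two long directions and many short rows, and use it with well-specified responses. Chen et al. (2025) give a well-specified lower bound for proper estimators in a different setting, that of autoregressive models.

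## 2 Basic inequality and a splitting of the noise

**Definitions and notations.** The norm $\|\cdot\|$ is Euclidean. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. The design $X\in\mathbb R^{n\times d}$ has rows $x_i$, and $\widehat\Sigma=X^\top X/n$. The responses $Y=(y_i)$ have means $\mu=(\mu_i)$, and $\epsilon=Y-\mu$. Following Paik et al. (2025), we set
$$\ell(\theta)=\frac1n\sum_{i=1}^n\big(A(x_i^\top\theta)-y_ix_i^\top\theta\big),\qquad \operatorname{Risk}(\theta)=\frac1n\sum_{i=1}^n\big(A(x_i^\top\theta)-\mu_ix_i^\top\theta\big).$$

**Assumption As1** (Well-specified GLM)**.** *The design is fixed. The $y_i$ are independent draws from a natural exponential family with cumulant function $A:\mathbb R\to\mathbb R$, where $A''>0$ and $|A'''|\le A''$. Their natural parameters are $t_i^*=x_i^\top\theta^*$, with $\|\theta^*\|\le b$.*

This covers logistic regression, $A(t)=\log(1+e^t)$, and Poisson regression, $A(t)=e^t$. It also covers the unit-variance Gaussian family and every nondegenerate family supported in $[0,1]$.

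Write $v_i=A''(t_i^*)=\operatorname{Var}(y_i)$ and $D(t,t')=A(t)-A(t')-A'(t')(t-t')$. The excess risk is
$$\mathcal E(\theta):=\operatorname{Risk}(\theta)-\operatorname{Risk}(\theta^*)=\frac1n\sum_{i=1}^nD(x_i^\top\theta,t_i^*).$$

**Assumption As2** (Basic inequality)**.** *For a deterministic $\lambda>0$, the estimator $\hat\theta$ satisfies*
$$\ell(\hat\theta)-\ell(\theta^*)\le\frac\lambda2\Big(b^2-\|\hat\theta-\theta^*\|^2\Big).$$

Three estimators satisfy this assumption.

1. Gradient descent from the origin, when $\ell$ is $L$-smooth, $\eta\le1/L$ and $\lambda=1/(\eta T)$ (Paik et al., 2025, Theorem 1).
2. Its projected version on the ball of radius $b$, which needs smoothness only on that ball and so covers Poisson regression (Paik et al., 2025, Section 4.2).
3. The ridge estimator minimizing $\ell(\theta)+\frac\lambda2\|\theta\|^2$, by strong convexity of this objective.

In the first two cases, any $\lambda$ is realized by $T=\lceil L/\lambda\rceil$ steps of size $1/(\lambda T)$.

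For $\kappa>0$, define the convex function
$$\Gamma(\Delta)=\sum_{i=1}^nD(t_i^*+x_i^\top\Delta,\,t_i^*)+\frac\kappa2\|\Delta\|^2.$$
With $\kappa=n\lambda$ and $\hat\Delta=\hat\theta-\theta^*$, Assumption As2 becomes
$$\Gamma(\hat\Delta)\le\langle\epsilon,X\hat\Delta\rangle+\kappa b^2/2.\tag{2}$$

The rate (1) comes from absorbing the whole noise term into $\frac\kappa2\|\hat\Delta\|^2$. We would like to use the first part of $\Gamma$ as well. Since $D$ may grow only linearly, it can absorb a noise coefficient only up to size $v_i$. This is part (b) of the next lemma, which is proved in Appendix A.

**Lemma 1** (Scalar inequalities)**.** *Under Assumption As1, for every $i$, $z\in\mathbb R$ and $\gamma>0$:*

*(a) $D(t+z,t)\ge A''(t)\,z^2/(2+|z|)$ for all $t$.*

*(b) If $|w|\le\gamma v_i$, then $wz\le\gamma D(t_i^*+z,t_i^*)+w^2/(\gamma v_i)$.*

*(c) $\mathbb E\epsilon_i^4\le14\max(v_i,v_i^2)$.*

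### 2.1 Splitting the noise

The coefficients $\epsilon_i$ are too large for Lemma 1(b). However, they enter (2) only through $X^\top\epsilon$, so we may redistribute them among the rows. Let $V=\operatorname{diag}(v_i)$, and define
$$M=(X^\top VX+\kappa I)^{-1},\qquad K=XMX^\top,\qquad h_i=v_iK_{ii},$$
$$d_\kappa=\sum_ih_i,\qquad Q_\kappa=\sum_ih_i\|x_i\|^2.$$
The $h_i$ are ridge leverage scores, and $d_\kappa$ is the effective dimension. The matrix $\Pi=V^{1/2}KV^{1/2}$ has rank at most $d$ and satisfies $0\preceq\Pi^2\preceq\Pi\preceq I$. Hence
$$0\le h_i\le1,\qquad d_\kappa\le d,\qquad\sum_jv_jK_{ij}^2\le K_{ii}.\tag{3}$$
We work with the symmetric vector $\zeta=Y-Y'$, where $Y'$ is an independent copy of $Y$.

**Lemma 2** (Noise splitting)**.** *Under Assumption As1, for every $\kappa>0$ and $\gamma\in(0,1]$, there is a random $w\in\mathbb R^n$ with $|w_i|\le\gamma v_i$ for all $i$, such that*
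$$\mathbb E\sum_i\frac{w_i^2}{v_i}\le2d_\kappa\qquad\text{and}\qquad\mathbb E\|X^\top(\zeta-w)\|^2\le4\kappa d_\kappa+\frac{98\,Q_\kappa}{\gamma^2}.$$

The construction resembles one truncation step in the computation of Kashin representations (Lyubarskii and Vershynin, 2010). Here the rows are arbitrary, and we control the truncation error through the randomness of $\zeta$.

*Proof of Lemma 2.* We construct $w$ and then bound the remainder.

*Step 1: Constructing the coefficients.* Let $J=\{j:K_{jj}\le1\}$, and set
$$\xi_J=\sum_{j\in J}\zeta_jx_j,\qquad a_i=x_i^\top M\xi_J=\sum_{j\in J}K_{ij}\zeta_j,\qquad w_i=\gamma v_i\sin(a_i/\gamma).$$
Since $\mathbb E\zeta_j^2=2v_j$, (3) gives $\mathbb Ea_i^2\le2K_{ii}$. The first two claims follow from $|w_i|\le v_i\min(\gamma,|a_i|)$.

Put $\psi(a)=a-\gamma\sin(a/\gamma)$. This function is odd, with $|\psi''|\le1/\gamma$ and $|\psi'(a)|\le|a|/\gamma$. Because $\sum_iv_ia_ix_i=\xi_J-\kappa M\xi_J$,
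$$X^\top(\zeta-w)=\kappa M\xi_J+\sum_{j\notin J}\zeta_jx_j+G,\qquad G:=\sum_iv_i\psi(a_i)x_i.\tag{4}$$
The first term has second moment at most $2\kappa d_\kappa$, since $\kappa M^2\preceq M$. The second has second moment at most $2Q_\kappa$, since $v_j\le h_j$ for $j\notin J$.

*Step 2: Bounding the truncation error $G$.* Symmetry gives $\mathbb EG=0$. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1), applied to each coordinate, gives
$$\mathbb E\|G\|^2\le\sum_{j\in J}\mathbb E\operatorname{Var}_j(G).$$
Here $\operatorname{Var}_j$ is the sum of the coordinate variances when only $\zeta_j$ varies.

Let $G^{(j)}$ be $G$ with $\zeta_j$ replaced by an independent copy $\zeta_j'$. Let $g_j=\sum_iv_i\psi'(a_i)K_{ij}x_i$. Taylor's formula yields
$$G^{(j)}-(G-\zeta_jg_j)=\zeta_j'g_j+r_j,\qquad\|r_j\|\le\frac{(\zeta_j'-\zeta_j)^2}{2\gamma}\sum_iv_iK_{ij}^2\|x_i\|.$$
Given $\zeta$, the vector $G-\zeta_jg_j$ is constant, and the variance of $G^{(j)}$ is $\operatorname{Var}_j(G)$. Therefore
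$$\mathbb E\|G\|^2\le\sum_{j\in J}\mathbb E\|\zeta_j'g_j+r_j\|^2.\tag{5}$$

For the linear terms, note that $\sqrt{v_j}\,g_j=\sum_i\Pi_{ji}\sqrt{v_i}\,\psi'(a_i)x_i$ and that $\Pi$ is a contraction. Thus
$$\sum_{j\in J}\mathbb E\|\zeta_j'g_j\|^2\le2\,\mathbb E\sum_jv_j\|g_j\|^2\le2\sum_iv_i\,\mathbb E[\psi'(a_i)^2]\,\|x_i\|^2\le\frac{4Q_\kappa}{\gamma^2}.$$

For the remainders, $\zeta_j'-\zeta_j$ is a signed sum of four independent copies of $\epsilon_j$. By Lemma 1(c),
$$\mathbb E(\zeta_j'-\zeta_j)^4=4\mathbb E\epsilon_j^4+36v_j^2\le92\max(v_j,v_j^2).$$
Cauchy–Schwarz and (3) give
$$\Big(\sum_iv_iK_{ij}^2\|x_i\|\Big)^2\le K_{jj}\sum_iv_iK_{ij}^2\|x_i\|^2.$$
For $j\in J$, both $K_{jj}$ and $v_jK_{jj}$ are at most one, so $\max(v_j,v_j^2)K_{jj}\le v_j$. Using (3) once more,
$$\sum_{j\in J}\mathbb E\|r_j\|^2\le\frac{23}{\gamma^2}\sum_iv_i\|x_i\|^2\sum_jv_jK_{ij}^2\le\frac{23Q_\kappa}{\gamma^2}.$$
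Minkowski's inequality in (5) now gives $\mathbb E\|G\|^2\le(2+\sqrt{23})^2Q_\kappa/\gamma^2\le47Q_\kappa/\gamma^2$.

*Step 3: Combining the terms.* The last two terms of (4) are independent and centered, so their sum has second moment at most $49Q_\kappa/\gamma^2$. The inequality $\|p+p'\|^2\le2\|p\|^2+2\|p'\|^2$ finishes the proof. □

### 2.2 Bounding the noise term

We use Lemma 2 through a bound on an offset complexity. Such quantities were introduced by Liang et al. (2015) and applied to early stopping by Vaškevičius et al. (2020).

**Proposition 1** (Offset bound)**.** *Under Assumption As1, for every $\kappa>0$ and $\gamma\in(0,1]$,*
$$\mathbb E\sup_{\Delta\in\mathbb R^d}\Big\{\langle\zeta,X\Delta\rangle-\gamma\Gamma(\Delta)\Big\}\le\frac{4d_\kappa}\gamma+\frac{49\,Q_\kappa}{\gamma^3\kappa}.$$
*The same bound holds with $\epsilon$ in place of $\zeta$.*

*Proof.* Write $\langle\zeta,X\Delta\rangle=\langle w,X\Delta\rangle+\langle X^\top(\zeta-w),\Delta\rangle$. Apply Lemma 1(b) to the first term and Young's inequality to the second:
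$$\langle\zeta,X\Delta\rangle\le\gamma\Gamma(\Delta)+\frac1\gamma\sum_i\frac{w_i^2}{v_i}+\frac{\|X^\top(\zeta-w)\|^2}{2\gamma\kappa}.$$
Lemma 2 gives the first claim. The second follows from $\epsilon=\mathbb E[\zeta\mid Y]$ and Jensen's inequality. □

## 3 Application: GLMs with fixed design

Let $S>0$ bound the sum of the $\min(d,n)$ largest values of $\|x_i\|^2$. One may always take $S=dR^2$. By (3), $Q_\kappa\le S$.

**Theorem 1** (Risk bound for early stopping and ridge)**.** *Under Assumptions As1 and As2, with $\kappa=n\lambda$,*
$$\mathbb E\,\mathcal E(\hat\theta)\le\lambda b^2+\frac{16\,d_\kappa}n+\frac{784\,Q_\kappa}{n^2\lambda}.\tag{6}$$
*In particular, the choice $\lambda=28\sqrt S/(nb)$ gives*
$$\mathbb E\,\mathcal E(\hat\theta)\le\frac{16d+56\,b\sqrt S}n.\tag{7}$$

*Proof of Theorem 1.* By (2),
$$\tfrac12\Gamma(\hat\Delta)\le\sup_\Delta\big\{\langle\epsilon,X\Delta\rangle-\tfrac12\Gamma(\Delta)\big\}+\tfrac12\kappa b^2.$$
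Proposition 1 with $\gamma=1/2$, together with $n\mathcal E(\hat\theta)\le\Gamma(\hat\Delta)$, proves (6). The bounds $d_\kappa\le d$ and $Q_\kappa\le S$ then prove (7). □

The results of Paik et al. (2025) hold with high probability. The next theorem, proved in Appendix B, gives (7) in that form.

**Theorem 2** (High-probability bound)**.** *Consider logistic or Poisson regression under Assumption As1, with $\max_i\|x_i\|\le R$. For $\delta>0$, put*
$$r=1000\big(d+b\sqrt S+(1+B)\delta\big).$$
*If Assumption As2 holds with $\lambda=r/(2nb^2)$, then $\mathcal E(\hat\theta)\le r/n$ with probability at least $1-e^{-\delta}$.*

**Comparison with existing literature.** The usual global argument applies Lemma 1(a) with $|z|\le2B$, as in Abeille et al. (2021). For the maximum likelihood estimator over the ball, it gives
$$n\mathcal E(\hat\theta)\le(2+2B)\,\epsilon^\top X(X^\top VX)^+X^\top\epsilon,$$
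whose expectation is at most $(2+2B)d$. Theorem 1 replaces $Bd$ by $B\sqrt d$. The parametric rate $d/n$ therefore persists on every design up to $B\asymp\sqrt d$.

Since $Q_\kappa\le R^2d_\kappa$, inequality (6) also implies
$$\mathbb E\,\mathcal E(\hat\theta)\lesssim\lambda b^2+\Big(1+\frac{R^2}{n\lambda}\Big)\frac{d_\kappa}n.$$
So the bias–variance bound familiar from least squares holds as soon as $n\lambda\ge R^2$. For Poisson regression, Paik et al. (2025) have a factor of order $(1+\|\mu\|_\infty)\log n$ in front of (1). Neither (7) nor Theorem 2 involves the size of the means. Their bounds do allow misspecification, which ours do not.

## 4 Application: Logistic regression with random design

We now draw the covariates at random and measure risk at a new covariate. Write $\sigma(t)=1/(1+e^{-t})$.

**Assumption As3** (Random design)**.** *The pairs $(x_i,y_i)$ are i.i.d., with $x_i\sim P$ and $\|x_i\|\le R$ almost surely. Moreover $\mathbb P(y_i=1\mid x_i)=\sigma(x_i^\top\theta^*)$, with $\|\theta^*\|\le b$.*

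The excess logistic risk is $\mathcal E_P(\theta)=\mathbb E_{x\sim P}D(x^\top\theta,x^\top\theta^*)$. We will bound it by leaving out one observation. The logistic loss is almost linear at a misclassified point, which obstructs this argument. We therefore add a little curvature, in a way that preserves the population minimizer. Set
$$\kappa=\frac{R\sqrt d}b,\qquad\beta=2\max\Big(1,\frac{R^2}\kappa\Big),\qquad\rho(t)=1+\min\Big(\frac{|t|}{2\beta},1\Big),$$
and define
$$\tilde\theta=\operatorname*{arg\,min}_{\theta\in\mathbb R^d}\ \sum_{i=1}^nf(x_i^\top\theta,y_i)+\frac\kappa2\|\theta\|^2,\qquad f(t,y)=\int_0^t\rho(z)\big(\sigma(z)-y\big)\,dz.\tag{8}$$

The loss $f$ is a proper composite loss in the sense of Reid and Williamson (2010). Step 3 below adapts the trace argument that Koren and Levy (2015) use for exp-concave losses.

**Theorem 3** (Distribution-free risk bound)**.** *Under Assumption As3, the objective in (8) is strongly convex, and*
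$$\mathbb E\,\mathcal E_P(\tilde\theta)\lesssim\frac{d+B\sqrt d}n.$$

*Proof of Theorem 3.* There are four steps.

*Step 1: Bounding the curvature of $f$.* We have $f(t,y)=f(-t,1-y)$. Let $q(t)=\partial_tf(t,0)=\rho(t)\sigma(t)$, which lies in $(0,2)$. Almost everywhere, $(\log q)'=\rho'/\rho+1-\sigma$. This is at least $\frac12-\frac1{2\beta}\ge\frac14$ for $t<0$, at least $\frac1{4\beta}$ for $0<t<2\beta$, and positive for $t>2\beta$. Hence $f(\cdot,y)$ is convex for both labels.

For $t\le\beta$ and $|z|\le\beta$, these bounds give $|q(t+z)-q(t)|\ge q(t)(1-e^{-|z|/(4\beta)})$. Consequently
$$\big(q(t+z)-q(t)\big)z\ge\frac{q(t)z^2}{5\beta}.\tag{9}$$

*Step 2: Bounding the in-sample risk.* Draw $n+1$ observations and condition on their covariates. Let $\bar\theta$ solve (8) on all of them, and define $X$ and $\Gamma$ from these $n+1$ rows. The functions $\varphi_i(z)=\int_{t_i^*}^{t_i^*+z}\rho$ are 2-Lipschitz. Since $\rho\ge1$,
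$$f(t_i^*+z,y_i)-f(t_i^*,y_i)\ge D(t_i^*+z,t_i^*)-\epsilon_i\varphi_i(z).$$
With $\bar\Delta=\bar\theta-\theta^*$, strong convexity gives the analogue of (2):
$$\Gamma(\bar\Delta)\le\sum_i\epsilon_i\varphi_i(x_i^\top\bar\Delta)+\kappa b^2/2.$$

We use the following contraction principle (Meir and Zhang, 2003, Lemma 5). Let $e_i$ be independent uniform signs. If $|F_i(\Delta)-F_i(\Delta')|\le|H_i(\Delta)-H_i(\Delta')|$ for all $i,\Delta,\Delta'$, then for any function $F_0$,
$$\mathbb E\sup_\Delta\Big\{F_0+\sum_ie_iF_i\Big\}\le\mathbb E\sup_\Delta\Big\{F_0+\sum_ie_iH_i\Big\}.$$
Replace $\epsilon$ by $\zeta$ using Jensen's inequality, and apply this principle given $(|\zeta_i|)_i$. We obtain
$$\mathbb E\sup_\Delta\Big\{\sum_i\epsilon_i\varphi_i(x_i^\top\Delta)-\tfrac12\Gamma(\Delta)\Big\}\le2\,\mathbb E\sup_\Delta\Big\{\langle\zeta,X\Delta\rangle-\tfrac14\Gamma(\Delta)\Big\}.$$
Proposition 1 now yields
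$$\mathbb E\,\Gamma(\bar\Delta)\lesssim d+dR^2/\kappa+\kappa b^2\lesssim d+B\sqrt d.\tag{10}$$

*Step 3: Deleting an observation with the more likely label.* Replacing $(x_i,y_i)$ by $(-x_i,1-y_i)$ changes neither the estimators nor the divergences. We may thus assume $t_i^*\le0$ for every $i$.

Let $\theta^{(i)}$ solve (8) without observation $i$. Write
$$t_i=x_i^\top\bar\theta,\qquad q_i=q(t_i),\qquad\Delta_i=\theta^{(i)}-\bar\theta,\qquad\tau_i=x_i^\top\Delta_i.$$
Suppose $y_i=0$. Subtract the two stationarity conditions and take the inner product with $\Delta_i$:
$$q_i\tau_i=\kappa\|\Delta_i\|^2+\sum_{j\ne i}\Big(\partial_tf(t_j+x_j^\top\Delta_i,y_j)-\partial_tf(t_j,y_j)\Big)x_j^\top\Delta_i.\tag{11}$$
Every summand is nonnegative. Hence $\tau_i\ge0$ and $\|\Delta_i\|\le2R/\kappa$, so $|x_j^\top\Delta_i|\le\beta$ for all $j$.

If $y_i=0$ and $t_i>\beta$, then $t_i>2$ and $t_i^*\le0$. Lemma 1(a) gives
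$$D(t_i,t_i^*)\ge D(t_i,0)\ge t_i/8\ge\tau_i/8.\tag{12}$$

The remaining indices with $y_i=0$ form the set $I=\{i:y_i=0,\ t_i\le\beta\}$. Put $C_I=\sum_{j\in I}q_jx_jx_j^\top$. For $i\in I$, apply (9) to the summands of (11) with $j\in I$. Also use $\kappa\|\Delta_i\|^2\ge2\tau_i^2/\beta\ge q_i\tau_i^2/\beta$. Together these give
$$\Delta_i^\top C_I\Delta_i\le5\beta q_i\tau_i.$$
Since $x_i$ lies in the range of $C_I$, Cauchy–Schwarz gives $\tau_i^2\le(x_i^\top C_I^+x_i)(\Delta_i^\top C_I\Delta_i)$. Therefore
$$\sum_{i\in I}\tau_i\le5\beta\sum_{i\in I}q_i\,x_i^\top C_I^+x_i\le5\beta d.\tag{13}$$

*Step 4: Summing over the deleted observation.* The logistic divergence $D$ is 1-Lipschitz in its first argument. By (12) and (13),
$$\sum_{i:\,y_i=0}D(x_i^\top\theta^{(i)},t_i^*)\le9\,\Gamma(\bar\Delta)+5\beta d.$$
Given the covariates, $\theta^{(i)}$ is independent of $y_i$, and $y_i=0$ with probability at least $1/2$. Taking full expectations and using exchangeability,
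$$(n+1)\,\mathbb E\,\mathcal E_P(\tilde\theta)=\sum_{i=1}^{n+1}\mathbb ED(x_i^\top\theta^{(i)},t_i^*)\le18\,\mathbb E\Gamma(\bar\Delta)+10\beta d.$$
The result follows from (10) and $\beta d\le2(d+B\sqrt d)$. □

**Comparison with existing literature.** Improper predictors attain $O((d+B^2)/n)$ (Mourtada and Gaïffas, 2022) and $O(d\log(2+Bn)/n)$ (Kakade and Ng, 2004; Foster et al., 2018), even under misspecification. Since $2B\sqrt d\le d+B^2$, Theorem 3 shows that in the well-specified model a proper estimator matches the first bound. It improves on that bound when $B\gg\sqrt d$. The next section shows that proper estimators cannot match the second bound when $B$ is large.

## 5 Lower bounds and the minimax rate

In this section $A$ is logistic or Poisson. Let
$$\Theta(X)=\{\theta:\|\theta\|\le b,\ A''(x_i^\top\theta)\le1\text{ for all }i\}.$$
For logistic regression this is the whole ball. For Poisson regression it restricts the means to be at most one. For $0<s\le R$, define
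$$\mathfrak M_{\rm fix}=\sup_X\ \inf_{\hat\theta}\ \sup_{\theta^*\in\Theta(X)}\mathbb E\,\mathcal E(\hat\theta),\qquad\mathfrak M_{\rm rand}=\inf_{\hat\theta}\ \sup_{P,\theta^*}\mathbb E\,\mathcal E_P(\hat\theta).$$
The first supremum ranges over designs with $\max_i\|x_i\|\le R$ and $\operatorname{tr}\widehat\Sigma\le s^2$. In $\mathfrak M_{\rm rand}$, the pair $(P,\theta^*)$ satisfies Assumption As3 and $\mathbb E_P\|x\|^2\le s^2$.

**Theorem 4** (Minimax rate)**.** *Let $n\ge4$, $d\ge2$, $b>0$ and $0<s\le R$. For both logistic and Poisson regression,*
$$\mathfrak M_{\rm fix}\asymp\min\Big\{1,\ b^2s^2,\ \frac{bs}{\sqrt n},\ \frac{d+B\sqrt d}n\Big\}.\tag{14}$$
*Gradient descent, projected in the Poisson case, attains this rate at a deterministic stopping time, which may be zero. For logistic regression, $\mathfrak M_{\rm rand}$ has the same order.*

Suppose that $n^{-1/2}\le bs\le n^{1/2}$, so that the first two terms in (14) play no role. Then the rate $bs/\sqrt n$ is optimal exactly when
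$$n\lesssim\frac{d^2}{b^2s^2}+\frac{dR^2}{s^2}.$$
For larger $n$, the optimal rate is $(d+B\sqrt d)/n$.

### 5.1 A family of hard designs

Fix positive integers $k,N$ with $4kN\le n$, and numbers $a>0$ and $\alpha\in(0,1]$. We specify a design by the linear predictor of each row at the parameter $u=(u_0,\dots,u_k)$.

- For each $j\le k$ and each choice of sign, $N$ *probe* rows have predictor $-\frac a2(u_0\pm u_j)$.
- The remaining rows, at least $n/2$ of them, are *anchors* with predictor $-\alpha u_0$.

The possible true parameters are $u^\omega=(1,\omega)$, for $\omega\in\{-1,1\}^k$. In each pair of probes, one has natural parameter $0$ and the other has $-a$. All natural parameters are nonpositive, so the Poisson means are at most one.

To see the difficulty, take $N=1$ and $a$ large. With constant probability both probes in a pair return zero, and the data do not reveal which is which. The anchors force the two fitted predictors to sum to about $-a$, so at least one of them is far below zero. If its true value is zero, the estimator pays order $a$.

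**Lemma 3** (Risk on the hard designs)**.** *Let $W_0=\min\{n\alpha^2,\ kN\min(a,a^2)\}$. For every estimator $\hat u$:*

*(a) If $N\min(1,a^2)\le1$, then for some $\omega$ we have $n\mathcal E(\hat u)\ge W_0/38400$ with probability at least $1/200$. This also holds when the $n$ covariates are drawn independently and uniformly from the rows.*

*(b) If $k=1$ and the design is fixed, then for some $\omega$ we have $n\mathcal E(\hat u)\ge W_0/192$ with probability at least $e^{-2N}/4$.*

*Proof of Lemma 3.* We use Assouad's method; see Tsybakov (2009).

*Step 1: Reducing to sign errors.* Let $\mathrm{Err}=|\{j\ge1:\omega_j\hat u_j\le0\}|$. In both models, $A''\ge1/6$ on $[-1,0]$ and $A''(0)\ge1/4$. Lemma 1(a) gives $D(t+z,t)\ge\frac13A''(t)\min(|z|,z^2)$.

If $\hat u_0<1/2$, each anchor contributes at least $\alpha^2/72$ to $n\mathcal E(\hat u)$. Suppose instead that $\hat u_0\ge1/2$ and $\omega_j\hat u_j\le0$. Then the $N$ probes with index $j$ and true predictor zero have fitted predictor at most $-a/4$. Each contributes at least $\min(a,a^2)/192$. In either case,
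$$n\mathcal E(\hat u)\ge\frac{W_0}{192}\cdot\frac{\mathrm{Err}}k.\tag{15}$$

*Step 2: Comparing neighboring laws.* The Hellinger affinity $\int\sqrt{pp'}$ between the laws with natural parameters $0$ and $-a$ is $e^{-\Lambda}$, where
$$\Lambda=\tfrac12\big(A(0)+A(-a)\big)-A(-a/2)\le\min(a^2/8,\ 1/2).$$
The first bound uses $A''\le1$ on $(-\infty,0]$. The second uses that $A$ is nonnegative and increasing, with $A(0)\le1$. Thus $1-e^{-\Lambda}\le0.4\min(1,a^2)$.

Flipping $\omega_j$ changes $2N$ rows. The affinity of the full samples is $e^{-2N\Lambda}$ for fixed design, and $(1-2N(1-e^{-\Lambda})/n)^n$ for random design. Both are at least $1-2N(1-e^{-\Lambda})$. Under the condition in (a), this is at least $1/5$.

*Step 3: Counting errors.* The events $\{\hat u_j\le0\}$ and $\{\hat u_j\ge0\}$ cover the sample space. So the error probabilities at coordinate $j$ under two neighboring laws sum to at least $\int\min(p,p')\ge\frac12(\int\sqrt{pp'})^2$.

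In (a), averaging over $\omega$ and $j$ gives $\mathbb E[\mathrm{Err}/k]\ge1/100$ for some $\omega$. Hence $\mathrm{Err}/k\ge1/200$ with probability at least $1/200$. In (b), the affinity is at least $e^{-N}$, so $\mathrm{Err}=1$ with probability at least $e^{-2N}/4$ for one of the two signs. Inequality (15) completes the proof. □

*Proof of Theorem 4.* We first collect the upper bounds, and then tune the construction.

*Step 1: Upper bounds.* For $\theta^*\in\Theta(X)$, we have $D(0,t_i^*)\le\min\{1,(t_i^*)^2\}$. So the zero estimator has excess risk at most $\min(1,b^2s^2)$. Since $v_i\le1$, we also have $d_\kappa\le ns^2/\kappa$ and $Q_\kappa\le ns^2$. Then (6) with $\lambda=s/(b\sqrt n)$ gives the third term of (14), and (7) gives the fourth.

For random design, the zero estimator obeys the same bound, and Theorem 3 gives the fourth term. The stochastic gradients of the logistic loss have second moment at most $s^2$. The standard guarantee for averaged stochastic gradient descent (Nemirovski et al., 2009) therefore gives expected excess risk at most $bs/\sqrt n$.

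*Step 2: Embedding the construction.* For $k\le d-1$, set $u_0=\sqrt2\,\theta_1/b$ and $u_j=\sqrt{2k}\,\theta_{j+1}/b$, and let any remaining columns be zero. Every true parameter then has norm $b$. Anchors satisfy $b^2\|x_i\|^2=2\alpha^2$, and probes satisfy $b^2\|x_i\|^2=(k+1)a^2/2\le ka^2$. Define
$$U=nb^2s^2\le nB^2,\qquad W=\min\{n,\ U,\ \sqrt U,\ d+B\sqrt d\},\qquad m=W/8.$$
The right side of (14) equals $W/n$.

Take $\alpha^2=\min(1,U/(4n))$. The anchors then obey the row bound and use at most half of the trace budget. Also $n\alpha^2\ge W/4$. It remains to choose $k,N,a$ with $k\le d-1$, $4kN\le n$ and $N\min(1,a^2)\le1$, such that
$$ka^2\le B^2,\qquad2k^2Na^2\le U/2,\qquad kN\min(a,a^2)\ge m/2.\tag{16}$$
The first two conditions enforce the row and trace bounds. The third gives $W_0\ge W/16$.

*Step 3: Choosing the parameters.* If $m\ge d$, take $k=d-1$, $N=1$ and $a=m/d\ge1$. Then $4k\le4m\le n$. From $8m\le m+B\sqrt d$ we get $m\le B\sqrt d$, so $ka^2\le m^2/d\le B^2$. Also $2k^2a^2\le2m^2\le U/2$ and $ka\ge m/2$. This proves (16).

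If $m<d$, take
$$k=\max(1,\lfloor m\rfloor),\qquad N=\lfloor n/(4k)\rfloor,\qquad a^2=\frac m{2kN}.$$
Here $k\le d-1$ and $4k\le n$, so $N\ge\max(1,n/(8k))$. Since $m\le2k$, we have $Na^2\le1$ and $a\le1$. Moreover $km\le\max(m,m^2)\le U/8$. Therefore
$$ka^2\le\frac{4km}n\le B^2,\qquad2k^2Na^2=km\le\frac U2,\qquad kNa^2=\frac m2,$$
which is (16) again.

Lemma 3(a) now gives $\mathfrak M_{\rm fix}\gtrsim W/n$. If $P$ is uniform on the rows, then $\mathcal E_P=\mathcal E$, and the same lemma gives $\mathfrak M_{\rm rand}\gtrsim W/n$. □

### 5.2 Notable example: orthonormal designs

Paik et al. (2025) highlight well-conditioned designs, for which (1) is $b\sqrt{d/n}$. Good conditioning alone does not improve this rate, even in two dimensions.

**Corollary 1** (Identity covariance)**.** *Let $2\le d\le n/4$ and $b>0$. For logistic and Poisson regression,*
$$\sup_{X:\,\widehat\Sigma=I}\ \inf_{\hat\theta}\ \sup_{\theta^*\in\Theta(X)}\mathbb E\,\mathcal E(\hat\theta)\asymp\min\Big\{1,\ b^2,\ b\sqrt{d/n}\Big\}.$$

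*Proof.* The upper bound follows as in Step 1 above, with $s^2=d$ and $\|X\theta^*\|^2/n\le b^2$. For the lower bound, take
$$k=d-1,\qquad N=1,\qquad\alpha^2=\min(1,b^2/2),\qquad a^2=nb^2/(2k).$$
The columns of the construction are orthogonal, so rescaling them gives $\widehat\Sigma=I$. After rescaling, $\|\theta^*\|^2=\|X\theta^*\|^2/n\le\alpha^2+ka^2/n\le b^2$. Lemma 3(a) applies with $W_0=\min\{n,\ nb^2/2,\ b\sqrt{nk/2}\}$. □

### 5.3 Notable example: high confidence

The same construction shows that the term $B\delta/n$ in Theorem 2 is necessary.

**Corollary 2** (Dependence on the confidence level)**.** *Let $d\ge2$, $B\ge2$ and $4\le\delta\le n$. For logistic and Poisson regression, there is a design with $\max_i\|x_i\|\le R$ on which every estimator satisfies, for some $\theta^*\in\Theta(X)$,*
$$\mathbb P\Big(\mathcal E(\hat\theta)\ge\tfrac1{1536}\min(1,B\delta/n)\Big)>e^{-\delta}.$$

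*Proof.* Use the embedding from the proof of Theorem 4, with $k=1$, $\alpha=1$, $a=B$ and $N=\lfloor\delta/4\rfloor$. Then $W_0\ge\min(n,B\delta/8)$ and $e^{-2N}/4>e^{-\delta}$. Apply Lemma 3(b). □

## 6 Discussion

Paik et al. (2025) describe a trade-off between the generality of basic inequalities and the tightness of the resulting bounds. For the well-specified fixed-design problems in Theorem 4, the basic inequality itself loses only a constant factor in the minimax sense. All of the slack in (1) comes from the treatment of the noise term.

Two questions remain open here. First, Theorem 3 uses a reweighted loss, and we do not know whether gradient descent on the ordinary logistic loss attains the same random-design rate. Second, Theorem 4 concerns the worst design with given row norms and trace. It would be useful to know for which individual designs the leverage bound (6) is sharp.

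## A Regarding Section 2: Proof of Lemma 1

Since $|(\log A'')'|\le1$, integrating twice gives the bounds of Bach (2010):
$$A''(t)\big(e^{-|z|}+|z|-1\big)\le D(t+z,t)\le A''(t)\big(e^{|z|}-|z|-1\big).\tag{17}$$

(a). For $z\ge0$, the inequality $\tanh(z/2)\le z/2$ is equivalent to $e^{-z}\ge(2-z)/(2+z)$. Substituting this into the lower bound in (17) proves the claim.

(b). Let $p=|w|/(\gamma v_i)\le1$. Direct maximization gives
$$\sup_{z\ge0}\big\{pz-(e^{-z}+z-1)\big\}=p+(1-p)\log(1-p)\le p^2,$$
with the convention $0\log0=0$. Multiply by $\gamma v_i$ and use (17).

(c). Let $z=\min(1,v_i^{-1/2})$ and $p=v_iz^2\le1$. By (17) and convexity of the exponential,
$$\mathbb Ee^{\pm z\epsilon_i}=e^{D(t_i^*\pm z,\,t_i^*)}\le e^{(e-2)p}\le1+1.06\,p.$$
On the other hand, $\mathbb E\cosh(z\epsilon_i)\ge1+p/2+z^4\,\mathbb E\epsilon_i^4/24$. Hence $\mathbb E\epsilon_i^4\le14p/z^4=14\max(v_i,v_i^2)$. □

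## B Regarding Section 3: Proof of Theorem 2

We use the following form of Talagrand's inequality (Klein and Rio, 2005, Theorem 1.1). Let $Z_i$ be independent, and let $\Xi=\sup\sum_if_i(Z_i)$ over a countable family of tuples $(f_i)$. Suppose that $\mathbb Ef_i(Z_i)=0$, $|f_i|\le H$ and $\sum_i\operatorname{Var}f_i(Z_i)\le\nu$ for every tuple. Then, for $x>0$,
$$\mathbb P(\Xi\ge\mathbb E\Xi+x)\le\exp\Big(-\frac{x^2}{2(\nu+2H\,\mathbb E\Xi)+3Hx}\Big).$$
Taking $x=\sqrt{2(\nu+2H\,\mathbb E\Xi)\delta}+3H\delta$ shows that, with probability at least $1-e^{-\delta}$,
$$\Xi\le2\,\mathbb E\Xi+\sqrt{2\nu\delta}+4H\delta.\tag{18}$$

*Step 1: Localizing.* We have $\kappa=n\lambda=r/(2b^2)$. Define
$$\Xi=\sup\{\langle\epsilon,X\Delta\rangle:\Gamma(\Delta)\le r\}.$$
If $\Gamma(\hat\Delta)>r$, choose $c\in(0,1)$ with $\Gamma(c\hat\Delta)=r$. Convexity, $\Gamma(0)=0$ and (2) give $r\le c\,\Gamma(\hat\Delta)\le\Xi+r/4$. It therefore suffices to show that $\Xi<3r/4$ with probability at least $1-e^{-\delta}$.

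*Step 2: Bounding the mean and variance.* Proposition 1 with $\gamma=1/8$, together with $r\ge1000\,b\sqrt S$, gives
$$\mathbb E\Xi\le\frac r8+32d+\frac{50176\,b^2S}r\le\frac r8+32d+51\,b\sqrt S.$$
If $\Gamma(\Delta)\le r$, then $\|\Delta\|\le2b$, and so $|x_i^\top\Delta|\le2B$. Lemma 1(a) then gives $\sum_iv_i(x_i^\top\Delta)^2\le(2+2B)r$.

*Step 3: Applying concentration.* For logistic regression, pass to a countable dense subset of the index set. Then (18) applies with $H=2B$ and $\nu=(2+2B)r$.

For Poisson regression, keep the same index set and replace each $y_i$ by a sum of $m\ge\|\mu\|_\infty$ independent Bernoulli$(\mu_i/m)$ variables. Then (18) holds with the same $H$ and $\nu$. As $m\to\infty$, the noise vectors converge in distribution to $\epsilon$, with bounded second moments. The supremum is a Lipschitz function of the noise vector, so its law and its mean both converge. Thus (18) holds for Poisson responses as well.

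Finally, $\sqrt{2\nu\delta}\le r/4+4(1+B)\delta$. On the event (18),
$$\Xi\le\frac r2+64d+102\,b\sqrt S+12(1+B)\delta<\frac{3r}4.\qquad\square$$
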